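# A sharp threshold for ambiguity in sequence graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted sequence digraph of a text records how often each symbol precedes each other symbol within a window of size $w$. We determine how long a text can be before this graph stops identifying it, when $w$ is fixed and the symbols are independent and uniform over a vocabulary of size $n\to\infty$. For $w\ge5$ there is a sharp threshold at length
$$p^*=\frac{e}{w-1}\,n^{2-1/(w-1)}.$$
Below $(1-\varepsilon)p^*$, the text is with high probability the only realization of its graph. At any fixed multiple of $p^*$ larger than one, there are exponentially many realizations, whose growth rate we compute, and only a vanishing fraction of the trigrams of the text can be recovered. For $w\le4$ the threshold has order $n^{(w-1)/2}$. For $w\ge3$ we also give a polynomial-time reconstruction algorithm, which works up to a factor $n^{\varepsilon}$ below the threshold for every fixed $\varepsilon>0$.

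## 1 Introduction

Graph-of-words models [2] and embeddings such as GloVe [3] see a text only through co-occurrence counts in a sliding window. Khalife, Ponty and Bulteau [1] initiated the study of what this representation loses. They showed that, for every window size $w\ge3$, it is NP-hard to decide whether a table of counts comes from a text, and hence to count the texts it comes from.

One of the questions motivating their work is quantitative: at what length does a text stop being determined by its representation? Worst-case complexity does not address it. In this article we answer it for uniformly random texts and weighted directed graphs, for every fixed window size.

Once $w\ge5$, the answer is the best that information theory allows. A text remains identifiable until the number of possible graphs falls below the number of texts, and this holds with the exact leading constant. Texts of almost quadratic length in the vocabulary size are therefore determined by their counts.

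### 1.1 Definitions and problem statement

We fix $w\ge2$ and write $k=w-1$. Strings are over $[n]=\{1,\dots,n\}$. A *factor* is a contiguous substring, a *$j$-gram* is a string of length $j$, and a *window* is a string of length $k+1$.

**Definition 1.** The *slots* of a string $x$ of length $\ell$ are the elements of
$$E_\ell=\{(i,j):1\le i<j\le\ell,\ j-i\le k\}.$$
The slot $(i,j)$ has *tail* $i$, *head* $j$ and *label* $(x_i,x_j)$. The matrix $\Pi(x)$ counts the slots with each label. A *realization* of $\Pi(x)$ is a string $y$ with $\Pi(y)=\Pi(x)$, and $N(x)$ is the number of realizations.

This is the directed weighted (DW) variant of [1]. A *random text* is a uniform element of $[n]^p$, where $p=p(n)\ge2k$. All its realizations have length $p$. We write *whp* for "with probability tending to $1$ as $n\to\infty$". Logarithms are natural, and
$$\alpha=2-\frac1k,\qquad \rho=\frac{kp}{n^2},\qquad a=\rho\,n^{1/k}=\frac{kp}{n^\alpha}.$$

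**Problem 1 (Ambiguity).** Determine the typical value of $N(x)$ for a random text $x$.

**Problem 2 (Reconstruction).** Given $\Pi(x)$ for a random text $x$, compute $x$.

### 1.2 Related work

In sequencing by hybridization one observes all the windows of a string. The obstruction to uniqueness is then a pair of interleaved repeats [4], and the thresholds for random strings are known [5, 6, 7]. We reuse this obstruction for $w\le4$. A sequence graph is much less informative than the list of windows: it gives neither the distance of a co-occurrence nor which co-occurrences belong together.

The closest probabilistic work concerns the recovery of a random $d$-uniform hypergraph from its graph projection [8, 9]. For weighted projections, Bresler, Guo, Polyanskiy and Yao [9] find an all-or-nothing transition at average degree $n^{(d-1)/(d+1)+o(1)}$. Their hyperedges are independent, and below the threshold most cliques of the projection are true hyperedges. Our windows overlap, and near $p^*$ a first-moment estimate gives polynomially more cliques than true windows. As in [9], we compare two independent samples from the posterior distribution.

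Our critical density $\rho=e\,n^{-1/k}$ resembles the threshold $(e/n)^{1/k}$ for the $k$-th power of a Hamilton cycle in a random graph [10]. A realization, however, must use every arc rather than every vertex. Our main count builds on the random-order entropy method of Radhakrishnan [11] and of Linial and Luria [12]. The new ingredient is to reveal two realizations simultaneously.

### 1.3 Paper outline

Section 2 states the results. Section 3 rules out local ambiguities. Section 4 proves the sharp threshold and counts realizations. Section 5 gives the algorithm and treats small windows.

## 2 Results overview

### 2.1 General window sizes ($w\ge5$)

**Theorem 1.** Fix $w\ge5$ and $\varepsilon>0$, and let $x$ be a random text.

1. If $p\le(e-\varepsilon)n^\alpha/k$, then $N(x)=1$ whp.
2. If $p\ge(e+\varepsilon)n^\alpha/k$, then $N(x)\ge e^{cp}$ whp, for a constant $c>0$.

**Theorem 2.** Fix $w\ge5$, and suppose that $a$ tends to a finite limit larger than $e$. For a random text $x$,
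$$\frac1p\log N(x)-k\log\frac ae\longrightarrow0\quad\text{in probability.}$$
Moreover, for any rule that maps $\Pi(x)$ to a set of $p$ trigrams, the expected number of them that occur in $x$ is $o(p)$.

### 2.2 Small windows and efficient reconstruction

**Theorem 3.** Let $w\in\{2,3,4\}$ and let $x$ be a random text. If $p/n^{k/2}\to0$, then $N(x)=1$ whp. If $p/n^{k/2}\to\infty$, then $N(x)\ge2$ whp.

**Theorem 4.** Fix $w\ge3$ and $\varepsilon>0$. Suppose that $p\le n^{\alpha-\varepsilon}$ and $p=o(n^{k/2})$; the second condition is automatic for $w\ge5$. There is a deterministic polynomial-time algorithm that whp recovers a random text $x$ from $\Pi(x)$. Its exponent depends on $w$ and $\varepsilon$.

| Window size | Threshold for uniqueness | Polynomial-time reconstruction |
|---|---|---|
| $w\in\{2,3,4\}$ | order $n^{(w-1)/2}$ | $p=o(n^{(w-1)/2})$ |
| $w\ge5$ | $(1+o(1))\frac{e}{w-1}n^{2-1/(w-1)}$ | $p\le n^{2-1/(w-1)-\varepsilon}$ |

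*Table 1. Random texts in the directed weighted variant.*

The main difficulty is Theorem 1(1). A walk in the graph has about $n\rho^k=a^k$ false continuations at each step, so false walks proliferate as soon as $a>1$. For $1<a<e$ we must show that none of them uses every arc the right number of times. We do this by counting pairs of realizations, revealing blocks of both in a common random order.

## 3 Local structure of a random text

We work in one of two regimes.

- **(C)** $k\ge4$, and $a$ tends to a finite limit larger than $1$.
- **(S)** $k\ge2$, $n^{1/3}\le p\le n^{\alpha-\varepsilon}$ and $p=o(n^{k/2})$.

Put $L=\lceil\log^2n\rceil$. We identify an interval of positions with the factor it spells.

### 3.1 Ends, coincidences and pieces

**Lemma 1.** In any regime, if the first $k$ and last $k$ symbols of $x$ are $2k$ distinct symbols, then they can be read from $\Pi(x)$, and every realization shares them.

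*Proof.* Consider the out-weight minus the in-weight of each symbol. For $i\le k$, the $i$-th position contributes $k+1-i$, and the $i$-th position from the end contributes $-(k+1-i)$. Other positions contribute $0$. Exactly $2k$ symbols are unbalanced, so they occupy the $2k$ extreme positions of any realization, in the order given by their imbalances. ∎

The number of *coincidences* of a set of positions is its size minus the number of distinct symbols it carries.

**Lemma 2.** The following hold whp.

(a) No $k$-gram occurs twice in $x$.

(b) If $k\ge4$, every union of $M\le L$ intervals of length at most $L^2$ has fewer than $2M$ coincidences. If $k\in\{2,3\}$ and $C$ is fixed, every union of $M\le C$ intervals of length at most $C$ has fewer than $kM/2$ coincidences.

(c) At most $pL^2/n$ pairs of positions at distance at most $L$ carry equal symbols.

*Proof.* A forest of $c$ equalities between positions holds with probability $n^{-c}$. The failure probability in (a) is thus at most $p^2n^{-k}$. In (b) it is at most $\sum_{M\ge1}(pL^{12}/n^2)^M$ in the first case and $O(pn^{-k/2})$ in the second. Part (c) is Markov's inequality. ∎

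A family of *trunks* is a left-to-right sequence of intervals $T_0,\dots,T_m$ of length at least $4k$, which pairwise overlap in fewer than $k$ positions, such that $T_0$ starts the text and $T_m$ ends it. For $1\le i\le m$, the $i$-th *piece* is the interval that begins with the last $2k$ positions of $T_{i-1}$ and ends with the first $2k$ positions of $T_i$.

The pieces are disjoint, have length greater than $3k$, and meet each trunk in at most $2k$ positions. A slot that is not inside a piece is inside exactly one trunk. Hence
$$\Pi(x)-\sum_{P\text{ piece}}\Pi(P)\quad\text{depends only on the strings }T_0,\ T_m\text{ and }\{T_1,\dots,T_{m-1}\}.\tag{1}$$

### 3.2 Explorations

Fix a constant $C$. An *exploration* starts from a set $U$ of at most $k$ positions. A symbol is *known* if it occurs on $U$. The exploration applies at most $C$ operations of two kinds.

- An *inspection* adds to $U$ a position within distance $C$ of $U$.
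- A *step* chooses known symbols $u_1,\dots,u_k$ and $k$ distinct slots with labels $(u_1,z),\dots,(u_k,z)$, for some $z$. It adds their endpoints to $U$.

A step is *free* if all its tails lie in $U$, and its heads either all lie in $U$ or all coincide. In regime (C), a step is *generic* if $z$ is not known and its slots are at distance more than $2k$ from $U$ and from each other. In regime (S) no step is called generic. All remaining steps are *costly*.

Let $\beta=1/k$ in (C), let $\beta=\min(1/k,k\varepsilon)$ in (S), and put $D=\lceil2k/\beta\rceil$.

**Lemma 3.** Given the symbols on $U$, the expected number of available steps is $O(1)$, and the expected number of costly ones is $O(n^{-\beta})$. For every fixed $C$, whp no exploration has $D$ costly steps.

*Proof.* There are $O(1)$ choices for $u_1,\dots,u_k$. View the $k$ slots as a graph, and call a component *remote* if it avoids $U$. There are $O(p^j)$ lists of slots with $j$ remote components. Once $z$ is fixed, every endpoint outside $U$ has a prescribed symbol.

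- Suppose $j=0$. Unless the step is free, either a tail outside $U$ must carry a given symbol, or a head outside $U$ must agree with another head. This has probability at most $1/n$.
- Suppose $j\ge1$ and some component meets $U$. That component determines $z$, so the expected count is $O((p/n^2)^j)=O(\rho)$.
- Suppose all components are remote and one has at least three positions. The expected count is $O(n\cdot p/n^3)=O(\rho)$.
- Otherwise the slots are disjoint and remote, and the expected count is $O(n\rho^k)=O(a^k)$. In (S) this is $O(n^{-k\varepsilon})$. In (C) the non-generic steps contribute only $O(1/p+1/n)$.

Since $\rho=O(n^{-1/k})$, the first assertion follows. The symbols outside $U$ remain independent and uniform after each operation. So the expected number of explorations with $D$ costly steps is $O(p^kn^{-\beta D})=o(1)$. ∎

An *embedding* of a string $Q$ is an injective label-preserving map $\varphi$ from its slots to the slots of $x$. Its *support* is the set of endpoints of the image. If the first $k$ symbols of $Q$ are known, we can *follow* $Q$: for $i=k+1,\dots,|Q|$, perform the step formed by the images of the slots with head $i$.

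The *flanks* of a string are its first $k$ positions and its last $k$ positions. A *detour* is a string of length at least $2k$, together with an embedding that is a translation on the slots inside each flank.

**Lemma 4.** If following a detour involves a step that is not free, then it involves a costly step.

*Proof.* Only regime (C) needs an argument. The last step is not generic, because two of its slots lie in the last flank and so share their head. It remains to see that a generic step is never followed by a free one.

After a generic step, the only positions of $U$ carrying its symbol $z$ are its $k$ heads. The next step has a slot whose tail carries $z$. If that step is free, this tail is one of those heads, and the head $q$ of the slot is outside $U$. So all heads equal $q$, and the $k$ positions before $q$ lie in $U$. But at most two of them do. ∎

**Lemma 5.** In regime (C), fix $W$ and $W'$. Whp no interval of length $W'$ meets $2k$ pairwise disjoint supports of detours that have length at most $W$ and are not factors of $x$.

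*Proof.* Let $t$ be the translation on the first flank. Call $\varphi$ *straight* if, for each $i>k$, it maps the slots with head $i$ onto those with head $i+t$. A detour with a straight embedding is a factor of $x$.

Follow a detour, starting with $U$ equal to the image of its first flank. As long as the steps are free, $U$ is an interval whose slots have all been used, and the next free step must use the slots whose head is the next position. So a non-straight embedding involves a step that is not free. By Lemmas 3 and 4, the expected number of non-straight detours of length at most $W$ is $O(pn^{-1/k})$.

Group the maps $\varphi$ into classes by translating the components of their images separately, keeping them disjoint. Straightness, and the probability of being an embedding of some string, are constant on each class. A class with $j$ components has $\Theta(p^j)$ members, of which $O(p^{j-1})$ meet a given interval. That interval is therefore met by $O(n^{-1/k})$ non-straight detours in expectation. Disjoint supports give independent events, so the failure probability is $O(pn^{-2})=o(1)$. ∎

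### 3.3 Systems of detours

**Definition 2.** A *system* is a nonempty family $\mathcal S$ of disjoint intervals of $x$ of length at least $2k$, again called pieces, with a detour $Q(P)\ne P$ for each $P\in\mathcal S$. We require that:

- $Q(P)$ begins with the first $2k$ symbols of $P$ and ends with the last $2k$ symbols of some $P'\in\mathcal S$;
- its flanks are mapped to the first flank of $P$ and the last flank of $P'$;
- each of its slots is mapped inside a piece.

We write $P\to P''$ if a slot of $Q(P)$ is mapped into $P''$. The *size* of $P$ is $\max(|P|,|Q(P)|)$.

**Lemma 6.** If $x$ has no repeated $k$-gram, then the union of a system $\mathcal S$ has at least $\frac12\min(k,4)\,|\mathcal S|$ coincidences.

*Proof.* Give mass $1-1/r$ to each position whose symbol occurs $r$ times in the union. The total mass is the number of coincidences, so it suffices to show that each piece $P$ has mass at least $\frac12\min(k,4)$.

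Let $A$ be the set of positions of $P$ with positive mass. Call the other positions of $P$, and their symbols, *private*. We may assume $|A|<\min(k,4)$, so any $k$ consecutive positions of $P$ include a private one. Write $Q=Q(P)$. Injectivity of the embedding gives the following fact.

$(*)$ *If a private symbol occurs in $Q$ with $k$ symbols after it, then it is followed in $P$ by the same $k$ symbols, up to order. The same holds for the $k$ symbols before it.*

The first flank of $Q$ contains a private symbol. By $(*)$, the last private symbol of $Q$ lies in its last flank. Hence $P'=P$, and the situation is symmetric under reversal.

Let $t-1\ge2k$ be the length of the longest common prefix of $P$ and $Q$. We have $t-1<|Q|-k$. Otherwise this prefix would contain the first $k$ of the last $2k$ symbols of $Q$, and uniqueness of $k$-grams would give $P=Q$.

Let $t'-k$ be the first private position in $[t-k,t-1]$. By $(*)$, the factors $P[t,t']$ and $Q[t,t']$ are permutations of each other. Since $P_t\ne Q_t$, we have $t'>t$. Thus $[t-k,t'-k-1]\subseteq A$, and in particular $t-k\in A$. We claim:

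$(**)$ *The interval $[t,t']$ contains two positions of $A$, or a position carrying the symbol $P_{t-k}$.*

The first alternative holds if neither $P_t$ nor $Q_t$ is private. Otherwise a private symbol sits at index $t$ in one string and at some $j\in(t,t']$ in the other. By $(*)$, the indices $[t,j-1]$ of the latter string carry a permutation of $P[t-k,j-k-1]$. This gives the second alternative. In both cases $|A|\ge2$, which is a contradiction if $k=2$.

Let $t^*$ be the position of $P$ just before the longest common suffix. By symmetry, this suffix has length less than $|Q|-k$, and $t^*+k\in A$.

Suppose that $t^*+k\le t'$. Each position of $[t'-k+1,t-1]$ then lies in both the common prefix and the common suffix. Since $P\neq Q$, it yields two occurrences of its symbol in $Q$, each with $k$ predecessors, so it is not private. Thus $A$ contains $k-1$ positions of $[t-k,t-1]$ and one of $[t,t']$, contradicting $|A|<k$.

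Therefore $t^*+k>t'$ and $|A|\ge3$, which is a contradiction if $k=3$. If $k\ge4$, then $A=\{t-k,\,r,\,t^*+k\}$ with $r\in[t,t']$. By $(**)$, the first two of these positions carry the same symbol. By symmetry, so do the last two. The mass of $P$ is then at least $3\cdot\frac23=2$. ∎

**Lemma 7.** Fix $W$. Whp, in every system, every piece has a directed path of at most $D$ arcs to a piece of size greater than $W$.

*Proof.* Suppose that $P_0$ has no such path. Start an exploration in $P_0$ and inspect all of $P_0$. While some inspected piece $P$ has an arc to an uninspected piece, follow $Q(P)$ and then inspect every piece it reaches. The first $D$ rounds involve only pieces within distance $D$ of $P_0$, so they use a bounded number of operations.

In each round, the first step that enters a new piece is not free. By Lemma 4, each round contains a costly step. By Lemma 3, the process stops after fewer than $D$ rounds. The inspected pieces then form a system with boundedly many pieces of bounded length. This contradicts Lemmas 2(b) and 6. ∎

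## 4 The sharp threshold ($w\ge5$)

Sections 4.1 to 4.3 are in regime (C). Put
$$K=\binom{k+1}2,\qquad d_0=K-(2k-1),\qquad \kappa=\frac1{8(d_0+1)}.$$

### 4.1 Counting partial embeddings

A *record* in $x$ is a triple $r=(u,F,\varphi)$, where $u$ is a string of $\ell\le L$ distinct symbols, $F\subseteq E_\ell$, and $\varphi$ is a label-preserving map from $F$ to the slots of $x$. Its *weight* is
$$\omega(r)=n^{-\ell}\rho^{-|F|}\int_0^1\tau^{|F|}(1-\tau)^{|E_\ell\setminus F|}\,d\tau.$$

Link two slots of $F$ if their images have endpoints at distance at most $L$. A *cluster* is a component of this relation with at least two slots. The image of a cluster $\Gamma$ is a graph on $v\ge3$ positions. Call one of these positions *saturated* if it is the head of $k$ slots of the image, and define
$$d(\Gamma)=kv-|\Gamma|-(2k-1),\qquad d(r)=\sum_\Gamma d(\Gamma).$$
The $j$-th smallest position of the image is the head of at most $j-1$ slots. This gives the first two of the following facts.

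**(F1)** The number $b\ge3$ of unsaturated positions satisfies $d(\Gamma)\ge b+k-5\ge b-1$. In particular $b\le2d(\Gamma)$.

**(F2)** If $v\ge k$, then $d(\Gamma)\ge d_0$. If $v>k$ and equality holds, the image consists of all the slots of an interval.

**(F3)** Each position $q$ of the image has a unique preimage $\psi(q)$, since the symbols of $u$ are distinct. If $q$ is saturated, then $\psi$ maps $[q-k,q-1]$ onto $[\psi(q)-k,\psi(q)-1]$. Consequently, consecutive saturated positions have consecutive preimages, and distinct saturated positions have distinct preimages.

Each maximal run of saturated positions follows an unsaturated position of the image.

**Lemma 8.** Whp,
$$\sum_r\omega(r)\,n^{(1-\kappa)d(r)/k}\le L^2,\tag{2}$$
where the sum is over all records in $x$.

*Proof.* Fix $\ell$, $u$ and $\tau$. To describe a cluster and its image up to translation, give the following data for each unsaturated position: its offset, its preimage, the slots of which it is the head, and the length of the saturated run after it. By (F3), this determines the remaining preimages. By (F1), there are $L^{O(d)}$ such shapes with $d(\Gamma)=d$.

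Since $\rho\ge n^{-1/k}$, the expected contribution of one shape, summed over its translations, is at most
$$p\,n^{-v}(\tau/\rho)^{|\Gamma|}\,n^{(1-\kappa)d/k}=O(n^{-\kappa d/k}).$$
A slot outside $F$ contributes $1-\tau$. A slot of $F$ outside the clusters contributes at most $kp\cdot n^{-2}\tau/\rho=\tau$. Different components have disjoint images, so their probabilities multiply.

After summing over $u$ and integrating over $\tau$, the expected sum for a fixed $\ell$ is at most
$$\exp\Big(\sum_{d\ge1}L^{O(d)}n^{-\kappa d/k}\Big)\le2.$$
Sum over $\ell\le L$ and apply Markov's inequality. ∎

Call $x$ *typical* if it satisfies the conclusions of Lemmas 2, 5, 7 and 8, for all $W,W'$ up to a bound tending to infinity. We let this bound grow slowly enough that a random text is typical whp.

### 4.2 The structure of a pair of realizations

A *trade* is a pair $(x,y)$ of distinct typical texts with $\Pi(x)=\Pi(y)$, the same first $4k$ symbols, and the same last $4k$ symbols. All estimates below are uniform over trades.

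Neither text repeats a $k$-gram. Their maximal common factors of length at least $4k$ therefore form a family of trunks in each text, possibly in different orders. Both texts have the same number $m\ge1$ of pieces, with the same total length $s$. No piece is a factor of the other text, and no piece shares a factor of length $4k$ with it.

By (1), there is a label-preserving bijection $\sigma$ between the slots inside the pieces of $x$ and those inside the pieces of $y$. Each flank of a piece of $y$ spells the corresponding flank of a unique piece of $x$, and we choose $\sigma$ to match these flanks by translation. Slots matched by $\sigma$ are *partners*. There are $ks-Km$ pairs of partners.

For a piece $P$ of $x$, let $Q(P)$ be the piece of $y$ with the same first flank, embedded by $\sigma$. This defines a system.

**Lemma 9.** We have $m=o(s)$. In particular $s\to\infty$.

*Proof.* Fix constants $W_0<\dots<W_D$. By Lemma 7, each piece $P_0$ starts a path $P_0\to\dots\to P_i$, with $i\le D$, such that $P_i$ has size greater than $W_i$ and each earlier $P_j$ has size at most $W_j$. The sizes sum to at most $2s$, so at most $2s/W_0$ pieces have $i=0$.

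Let $i\ge1$ and $W=W_{i-1}$. The pieces of size greater than $W_i$ can be covered by $4s/W_i$ intervals of length at most $W_i$. Since $\sigma$ is injective, a position lies in at most $2k$ supports. So the support of a detour of length at most $W$ meets at most $4k^2W$ supports. By Lemma 5, each covering interval meets at most $8k^3W$ supports of such detours. This leaves at most $32k^3Ws/W_i$ choices for $P_{i-1}$.

A piece of size at most $W$ has at most $kW$ in-neighbours. Hence there are at most $32k^3W(kW)^Ds/W_i$ choices for $P_0$. Choosing $W_0,W_1,\dots$ successively large makes the total an arbitrarily small multiple of $s$. ∎

Put $\Lambda=s\log(ep/s)\ge s$. We cut the pieces of both texts into *blocks* of at most $L$ distinct symbols. At most $2s/L$ cuts achieve the length bound. By Lemma 2(b), each resulting part needs at most one further cut. By Lemma 2(c), the total number $\chi$ of cuts satisfies
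$$\chi\le\frac{2s}L+\min\Big(2m+\frac{2s}L,\ \frac{2pL^2}n\Big).$$
Use the second term of the minimum when $s\ge pn^{-1/2}$, and the first otherwise. Together with Lemma 9, this gives
$$\chi=o(s),\qquad \chi\log n=o(\Lambda),\qquad m\log(ep/m)=o(\Lambda).\tag{3}$$

A slot inside a piece is *lost* if it or its partner crosses a cut, and *live* otherwise. There are $O(\chi)$ lost slots. The symbols of a block $B$, its live slots and the map $\sigma$ form a record $r_B$ in the other text. Call a live slot of $B$ *solitary* if it lies in no cluster of $r_B$. The partner of a solitary slot lies in a block that contains the partner of no other live slot of $B$.

**Lemma 10.** All but $o(s)$ of the slots inside pieces are solitary.

*Proof.* Let $B$ have length $\ell$ and contain $\lambda$ lost slots. It has at least $k\ell-K-\lambda$ live slots, and the integral in $\omega(r_B)$ is at least $4^{-k\ell}$. Hence
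$$\omega(r_B)\ge e^{-O(\ell)}n^{-(K+\lambda)/k}.$$
By (2), $d(r_B)=O(1+\lambda+\ell/\log n)$.

By (F3), a saturated run spells a factor of $B$, so it has length less than $4k$. By (F1), the clusters of $r_B$ then contain $O(d(r_B))$ slots. Summing over all blocks gives $O(m+\chi+s/\log n)=o(s)$. ∎

### 4.3 A two-sided entropy bound

**Proposition 1.** Fix $\theta>0$. For large $n$ and every $s$, the number of trades in which the pieces of $x$ have total length $s$ is at most
$$n^p\exp\big(ks(\log(a/e)+\theta)\big).$$

*Proof.* Fix a choice of $\sigma$ and of the cuts for each trade.

**Step 1: frames and fillings.** List the pieces of $y$ in an arbitrary order. The *frame* consists of the positions of the pieces of $x$, the lengths of the listed pieces of $y$, the cuts, and the lost slots. For given $m$ and $\chi$ there are at most $(ep/m)^{3m}n^{O(\chi)}$ frames. By (3), the total number of frames is $e^{o(\Lambda)}$.

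The *filling* consists of the symbols in all blocks and the restriction of $\sigma$ to the live slots. The frame, the filling and the $p-s$ remaining symbols of $x$ determine $x$ and its trunks. They also determine $y$, since the flanks of its pieces show which trunks they join. The $m!$ possible lists give $m!$ different descriptions of each trade.

We now fix a frame and bound the number of its fillings that arise from trades.

**Step 2: revealing a filling.** Give each block $B$, in both texts, an independent uniform time $\tau_B\in(0,1)$. Reveal the blocks in order of time. The *entry* of $B$ is $(u,F,\varphi)$, where $u$ is its string, $F$ is the set of its live slots whose partners lie in earlier blocks, and $\varphi$ is the restriction of $\sigma$ to $F$. The entries determine the filling.

Let $B$ have length $\ell$. Given the earlier entries, a *candidate* for $B$ is a triple $r=(u,F,\varphi)$ such that:

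- $u$ is a string of $\ell$ distinct symbols, and $F$ is a set of live slots of $B$;
- $\varphi$ is label-preserving, and maps $F$ to live slots in earlier blocks of the other text that no earlier entry has matched;
- if $B$ is a whole piece, then $u$ is not a factor of an earlier block of the other text.

The true entry is a candidate. We attach three statistics to a candidate. Put $h=\lceil\sqrt{\log n}\,\rceil$, and call a position of $u$ *full* if it is the head of $k$ slots of $F$.

- $\mathrm{deep}(r)$ counts the positions that are the last of $h$ consecutive full positions.
- $\mathrm{iso}(r)$ counts the slots of $F$ that share no endpoint with another slot of $F$.
- $\mathrm{fl}(r)\le2$ counts the flanks of pieces that lie in $B$, have all their slots in $F$, and on which $\varphi$ is a translation.

Fix a small constant $\delta>0$, and set
$$g(\tau)=\max(\tau(1-\tau),\delta),\qquad R=\max\Big(1,\frac p{2ks}\Big),\qquad \gamma=\frac{2d_0+1}{4k}.$$
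With $\tau=\tau_B$, the *score* of a candidate is
$$S(r)=n^{-\ell}(1-\tau)^{|E_\ell\setminus F|}\Big(\frac{\tau}{\rho\,g(\tau)}\Big)^{|F|}\,\delta^{2k\,\mathrm{deep}(r)}\,R^{\kappa\,\mathrm{iso}(r)}\,n^{\gamma\,\mathrm{fl}(r)}.$$
The last three factors serve, respectively, to control large clusters, to gain when $s\ll p$, and to pay for the order of the trunks.

Let $Z_B$ be the total score of the candidates for $B$, and let $S_B$ be the score of its true entry. For fixed times, consider choosing each entry with probability proportional to its score. This shows that $\sum_{\text{fillings}}\prod_BS_B/Z_B\le1$. Averaging over the times and applying Jensen's inequality twice gives
$$\sum_{\text{fillings}}\exp\Big(\sum_B\mathbb E\log S_B-\sum_B\log\mathbb EZ_B\Big)\le1.\tag{4}$$
In the next two steps we fix a filling and a trade $(x,y)$ that produces it. Only the times are random.

**Step 3: $\mathbb EZ_B\le L^2/\delta$.** By symmetry, let $B$ be a block of $y$. A candidate $r=(u,F,\varphi)$ is a record in $x$, and $r'=(u,F,\sigma\circ\varphi)$ is a record in $y$. The map $r\mapsto r'$ is injective and preserves $\omega$. Let $c(r)$ and $c(r')$ be the numbers of slots in the clusters of $r$ and $r'$.

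For $r$ to be a candidate, each slot of $\varphi(F)$ must lie in a block earlier than $B$, and its partner must not. Discard the slots of $F$ that lie in a cluster of $r$ or of $r'$. Discard also the at most one remaining slot that $\sigma\circ\varphi$ maps into $B$. The other slots involve pairwise distinct blocks, so given $\tau_B=\tau$ each imposes an independent condition of probability $\tau(1-\tau)\le g(\tau)$. Therefore
$$\mathbb EZ_B\le\sum_r\omega(r)\,\delta^{-1-c(r)-c(r')+2k\,\mathrm{deep}(r)}\,R^{\kappa\,\mathrm{iso}(r)}\,n^{\gamma\,\mathrm{fl}(r)},\tag{5}$$
where $r$ ranges over the records that are candidates for some choice of times.

By (F3), all but at most $h-1$ positions of a saturated run have preimages counted by $\mathrm{deep}(r)$, and these preimages are all distinct. With (F1), this gives
$$c(r)\le k\,\mathrm{deep}(r)+2kh\,d(r).$$
The same bound holds for $r'$. Note that $\delta^{-2kh}=n^{o(1)}$.

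Next, we claim that $d(r)\ge\mathrm{fl}(r)(d_0+1)/2$. A flank counted by $\mathrm{fl}(r)$ lies in a cluster with $v\ge k$. By (F2), the claim can fail only if both flanks lie in one cluster, whose image consists of all the slots of an interval. In that case $\psi$ is increasing on this interval and satisfies $\psi(q+k)-\psi(q)\le k$. So it is a translation, and its range contains both ends of $u$. Live slots do not leave blocks, so $u$ is a factor of an earlier block. This was excluded, and the claim follows. Hence
$$\gamma\,\mathrm{fl}(r)\le(1-4\kappa)\,d(r)/k.$$

For large $n$, the summand in (5) is thus at most
$$\delta^{-1}\Big(\omega(r)n^{(1-\kappa)d(r)/k}\Big)^{1-2\kappa}\Big(\omega(r')n^{(1-\kappa)d(r')/k}\Big)^{\kappa}\Big(\omega(r)R^{\mathrm{iso}(r)}\Big)^{\kappa}.$$
We apply Hölder's inequality. The first two sums are at most $L^2$, by (2) for $x$ and for $y$. It remains to bound $\sum_r\omega(r)R^{\mathrm{iso}(r)}$ by $L^2$, which is immediate if $R=1$.

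If $R>1$, fix $F$ and all of the record except the symbols and images of its $j$ isolated slots. There are at most $(ks)^j$ ways to complete it using live slots. There are at least $(p/2)^j$ ways to complete it using arbitrary slots of $x$. Indeed, by Lemma 2(b), at least $p/2$ slots $(q,q+1)$ carry two different symbols that avoid any given set of $L$ symbols. All completions have the same weight, and $ksR=p/2$. So the third sum is at most the total weight of all records in $x$, which is at most $L^2$.

**Step 4: the scores of the true entries.** We estimate $\sum_B\mathbb E\log S_B$ term by term.

*Symbols.* The factors $n^{-\ell}$ contribute $-2s\log n$.

*Slots.* Consider two live partners, and let $\tau_-<\tau_+$ be the times of their blocks. Together they contribute the factor $(1-\tau_-)\,\tau_+/(\rho\,g(\tau_+))$. Since $\mathbb E\log(1-\tau_-)=-\frac12$ and $\mathbb E\log(1-\tau_+)=-\frac32$, its expected logarithm is
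$$1-\log\rho-\eta=\frac{\log n}k+\log\frac ea-\eta,\qquad\text{where }\eta=\mathbb E\log\frac{g(\tau_+)}{\tau_+(1-\tau_+)}.$$
By dominated convergence, $\eta\to0$ as $\delta\to0$. There are $ks-Km-O(\chi)$ such pairs. The lost slots contribute $-O(\chi)$.

*Flanks.* All but $O(\chi)$ of the $2m$ matched pairs of flanks contain no lost slot. Each such pair contributes $\gamma\log n$, through its later block.

*Deep positions.* Fix $t$. If position $i$ is counted by $\mathrm{deep}$, then the $t$ slots $(j-1,j)$ with $i-t<j\le i$ all belong to $F$. When these slots are solitary, this has probability $1/(t+1)$. By Lemma 10, the expected total of $\mathrm{deep}$ is at most $2s/(t+1)+o(s)$. Since $t$ is arbitrary, it is $o(s)$.

*Isolated slots.* A solitary slot is an isolated slot of $F$ if the block of its partner is earlier than $B$, while the blocks of the partners of its at most $4k$ live neighbours are later. This has probability at least $\int_0^1\tau(1-\tau)^{4k}d\tau$. By Lemma 10, these factors contribute at least $c\,s\log R$, where $c>0$ depends only on $k$.

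We have $2\gamma-K/k=-\alpha+\frac1{2k}$. Adding the contributions and using (3), we obtain
$$\sum_B\mathbb E\log S_B\ge-s\log n-\Big(\alpha-\frac1{2k}\Big)m\log n+ks\Big(\log\frac ea-\eta\Big)+c\,s\log R-o(\Lambda).$$

**Step 5: conclusion.** There are $2m+\chi$ blocks, so Step 3 gives
$$\sum_B\log\mathbb EZ_B\le\frac{m\log n}{2k}+o(\Lambda).$$
Since $p=\Theta(n^\alpha)$, inequality (4) shows that a frame has at most
$$n^s\,p^m\exp\big(ks(\log(a/e)+\eta)-c\,s\log R+o(\Lambda)\big)$$
fillings. Multiply by $n^{p-s}/m!$ and sum over the frames. By (3), $p^m/m!\le(ep/m)^m=e^{o(\Lambda)}$. Finally, $\Lambda\le s\log R+O(s)$, so $o(\Lambda)\le c\,s\log R+o(s)$. Choosing $\delta$ so that $\eta<\theta/2$ completes the proof. ∎

### 4.4 Proofs of Theorems 1 and 2

**The lower bound.** There are at most $\binom{n^2+kp}{kp}\le(e(1+1/\rho))^{kp}$ possible matrices $\Pi$. At most $T$ times as many texts satisfy $N(x)\le T$. Hence, whp,
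$$N(x)\ge\frac1n\Big(\frac{a}{e(1+\rho)}\Big)^{kp}.\tag{6}$$
The quantity $a/(1+\rho)=n^{1/k}\rho/(1+\rho)$ increases with $p$. So (6) proves Theorem 1(2) and the lower bound in Theorem 2.

**Padding.** Let $x^0$ be a random text, and let $y^0$ be a uniformly chosen realization of $\Pi(x^0)$. Then $y^0$ is also uniformly distributed. Take independent uniform strings $x^-$ and $x^+$ of length at least $4k$, and put
$$x=x^-x^0x^+,\qquad y=x^-y^0x^+.$$
Both are random texts, and Lemma 1 shows that $\Pi(x)=\Pi(y)$ whp. If their length is in regime (C), then whp either $x^0=y^0$ or $(x,y)$ is a trade.

*Proof of Theorem 1(1).* Pad to a length for which $a$ tends to a limit strictly between $\max(1,e-\varepsilon)$ and $e$. Take $\theta$ small in Proposition 1. The probability that $x$ belongs to a trade is then at most $\sum_se^{-c's}$, for a constant $c'>0$. By Lemma 9, the smallest possible $s$ tends to infinity, so this sum is $o(1)$. Consequently
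$$\mathbb P(N(x^0)\ge2)\le2\,\mathbb P(x^0\ne y^0)\to0.\qquad∎$$

*Proof of Theorem 2.* Pad by $4k$ symbols on each side, and let $p$ now denote the padded length. Any given pair $(x,y)$ has probability at most $n^{-p}/N(x^0)$. By Proposition 1, for all $T$ and all $s_0\le p$,
$$\mathbb P\big(N(x^0)\ge T,\ (x,y)\text{ is a trade with }s\le s_0\big)\le\frac pT\exp\big(ks_0(\log(a/e)+\theta)\big).\tag{7}$$
Also $\mathbb P(N(x^0)\ge T,\ x=y)\le1/T$. Taking $s_0=p$ and $T=\exp(kp(\log(a/e)+2\theta))$ proves the upper bound on $N(x^0)$.

Next fix $\varepsilon>0$, take $s_0=(1-\varepsilon)p$, and let $T$ be the lower bound (6) for $N(x^0)$. For small $\theta$, the right side of (7) tends to $0$. So whp $(x,y)$ is a trade with $s=(1-o(1))p$.

By Lemma 10, all but $o(p)$ occurrences of trigrams in $y$ lie in a block and have two solitary slots $(j-1,j)$ and $(j,j+1)$. The expected number of slots whose label occurs more than once is $O(p\rho)=o(p)$. A trigram whose two slots are solitary and have unrepeated labels cannot occur in $x$, since $\sigma$ would map them to adjacent slots. Thus $x^0$ and $y^0$ share $o(p)$ trigrams in expectation.

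For a trigram $t$, let $q_t$ be the probability that it occurs in $x^0$, given $\Pi(x^0)$. The texts $x^0$ and $y^0$ are conditionally independent, so $\mathbb E\sum_tq_t^2=o(p)$. By the Cauchy–Schwarz inequality, a set of at most $p$ trigrams computed from $\Pi(x^0)$ has at most $(p\,\mathbb E\sum_tq_t^2)^{1/2}=o(p)$ correct elements in expectation. ∎

## 5 Efficient reconstruction and small windows

### 5.1 A polynomial-time algorithm

If $p\le n^{1/3}$, then whp all symbols of $x$ are distinct, and $x$ is the unique topological order of its graph. We may therefore work in regime (S).

Call a string $Q$ *admissible* if $\Pi(Q)\le\Pi(x)$ entrywise, that is, if it has an embedding. Call $t\in[k+1,p+1]$ a *fork* if $x_{t-k}\cdots x_{t-1}z$ is admissible for some $z\ne x_t$. When $t=p+1$, any $z$ is allowed.

**Lemma 11.** There is a constant $D'$ such that, for every fixed $\ell$, the following hold whp.

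(a) An admissible string of length at most $\ell$ has at most $D'$ windows that are not factors of $x$.

(b) An interval of length $\ell$ contains at most $D'$ forks.

(c) There is no fork within distance $\ell$ of either end of $x$.

*Proof.* Consider an exploration that inspects at most $k$ intervals and then performs only steps. A free step creates no new interval in $U$. By Lemma 3, the final set $U$ is a union of at most $M=k+2kD$ intervals of bounded length. By Lemma 2(b), fewer than $4M$ of its positions carry a symbol that is repeated in $U$.

(a) Start from $k$ positions carrying the first $k$ symbols of the string, and follow it. By injectivity, fewer than $4M$ of its later indices carry a symbol repeated in $U$. Consider a window that avoids these indices and the first $k$. Its symbols have unique positions in $U$. These positions increase and span a distance of at most $k$, so the window is a factor of $x$. At most $k+4M(k+1)$ windows remain.

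(b) Inspect the interval and the $k$ positions before it. For each fork $t$, perform the step given by its false continuation $z$. Suppose that none of $x_{t-k},\dots,x_{t-1}$ is repeated in $U$. The slot labelled $(x_{t-k},z)$ has tail $t-k$, so $z=x_j$ for some $j$ with $t-k<j<t$. The slot labelled $(x_{t-1},z)$ then has tail $t-1$ and head $j$, which is impossible. Hence there are at most $4Mk$ forks.

(c) Fix $t$ and take $U=[t-k,t-1]$, whose symbols are distinct whp. A free step from these symbols must have head $t$. So a fork at $t$ requires a costly step, which has probability $o(1)$ by Lemma 3. ∎

Call an admissible window *forced* if no other admissible window has the same first $k$ symbols. Put $\ell=(D'+1)(D'+4k+1)$.

**Algorithm 1: reconstruction of $x$ from $\Pi(x)$.**

1. Read the first and last $k$ symbols using Lemma 1.
2. Enumerate the admissible strings whose windows are all forced, and which either have exactly $D'+1$ windows, or have fewer and begin with the first $k$ symbols. Mark the last window of each as *sure*.
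3. Chain the sure windows along their overlaps of length $k$. Keep the maximal chains of at least $4k$ symbols as trunks. Using (1), compute the sum $\Pi'$ of the matrices of the pieces, all of which are initially *unresolved*.
4. For each unresolved piece, list the strings $Q$ with $2k\le|Q|\le\ell$ and $\Pi(Q)\le\Pi'$ that begin with its first $2k$ symbols and end with the last $2k$ symbols of an unresolved piece. If some list has a single element $Q$, resolve that piece as $Q$ and subtract $\Pi(Q)$ from $\Pi'$. Repeat while possible.
5. Join the trunks and the resolved pieces.

*Proof of Theorem 4.* All enumerated strings have bounded length, so the running time is polynomial. The first and last $2k$ symbols of the pieces, needed in line 4, are the ends of the trunks.

Each string in line 2 contains a window of $x$, by Lemma 11(a) or by its initial symbols. Its later windows are forced and $p+1$ is not a fork, so they continue along $x$. Every sure window is therefore a factor of $x$. Conversely, the window of $x$ ending at $t$ is sure whenever $[t-D',t]$ contains no fork.

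By Lemmas 2(a) and 11(c), line 3 produces a family of trunks. By Lemma 11(b), every interval of length $\ell$ contains $4k$ positions of one trunk. So all pieces have length less than $\ell$.

In line 4, the true piece always belongs to its list, so no error is made. Suppose that the process stops with some pieces unresolved. Each of them then has a listed string $Q\ne P$. Since $\Pi(Q)\le\Pi'$, this string embeds into the unresolved pieces, and the embedding can be chosen to be the required translation on its two disjoint flanks. The unresolved pieces thus form a system in which all sizes are at most $\ell$. This contradicts Lemma 7. ∎

### 5.2 The case $w\le4$

*Proof of Theorem 3.* Let $p=o(n^{k/2})$. If $k=1$, then whp all symbols are distinct, and the graph is a directed path. If $k\in\{2,3\}$, Theorem 4 applies with $\varepsilon=1/6$. A deterministic algorithm recovers at most one text per matrix, so its success probability is at most $\mathbb E[1/N(x)]$. Hence $N(x)=1$ whp.

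Now let $p/n^{k/2}\to\infty$. We use interleaved repeats as in [4, 5]. Split $x$ into four quarters, and each quarter into cells consisting of a $k$-gram and one spare symbol. By the birthday bound, whp a cell of the first quarter and a cell of the third have the same $k$-gram $A$. Likewise, cells of the second and fourth quarters share a $k$-gram $B$. Choose these cells without looking at the spare symbols, and write
$$x=X_0\,A\,X_1\,B\,X_2\,A\,X_3\,B\,X_4.$$
Exchanging $X_1$ and $X_3$ preserves the first $k$-gram and the multiset of windows, and therefore preserves $\Pi$. The strings $X_1$ and $X_3$ begin with independent spare symbols, so the new text differs from $x$ whp. ∎

## 6 Discussion

For uniform texts and $w\ge5$, the weighted sequence digraph is lossless up to the counting limit $p^*$. At any larger constant multiple of $p^*$, it no longer reveals even a positive fraction of the trigrams. The worst-case hardness results of [1] do not prevent efficient reconstruction up to the optimal exponent.

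Algorithm 1 does not reach the threshold itself. The range $1<a<e$ is the most interesting, since the text is unique there although false walks branch. We do not know whether it can be found in polynomial time.

Orientation matters. In the undirected weighted variant, exchanging $x_i$ and $x_{i+1}$ leaves the graph unchanged whenever $x_{i-k}=x_{i+k+1}$. Such local ambiguities appear whp once $p/n\to\infty$, so the natural question there is approximate recovery. The unweighted variants, growing windows, and the non-uniform and dependent symbols of natural language are not covered by our proofs.

## References

[1] S. Khalife, Y. Ponty, L. Bulteau. Sequence graphs realizations and ambiguity in language models. arXiv:2402.08830. Preliminary version in COCOON 2021.

[2] F. Rousseau, E. Kiagias, M. Vazirgiannis. Text categorization as a graph classification problem. ACL 2015.

[3] J. Pennington, R. Socher, C. D. Manning. GloVe: global vectors for word representation. EMNLP 2014.

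[4] E. Ukkonen. Approximate string-matching with $q$-grams and maximal matches. *Theoretical Computer Science* 92, 1992.

[5] M. Dyer, A. Frieze, S. Suen. The probability of unique solutions of sequencing by hybridization. *Journal of Computational Biology* 1, 1994.

[6] R. Arratia, D. Martin, G. Reinert, M. S. Waterman. Poisson process approximation for sequence repeats, and sequencing by hybridization. *Journal of Computational Biology* 3, 1996.

[7] E. Mossel, N. Ross. Shotgun assembly of labeled graphs. *IEEE Transactions on Network Science and Engineering* 6, 2019.

[8] G. Bresler, C. Guo, Y. Polyanskiy. Thresholds for reconstruction of random hypergraphs from graph projections. COLT 2024; arXiv:2502.08840.

[9] G. Bresler, C. Guo, Y. Polyanskiy, A. Yao. Partial and exact recovery of a random hypergraph from its graph projection. arXiv:2502.14988.

[10] T. Makai, M. Pasch, K. Petrova, L. Schiller. Sharp thresholds for higher powers of Hamilton cycles in random graphs. arXiv:2502.14515.

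[11] J. Radhakrishnan. An entropy proof of Bregman's theorem. *Journal of Combinatorial Theory, Series A* 77, 1997.

[12] N. Linial, Z. Luria. An upper bound on the number of Steiner triple systems. *Random Structures & Algorithms* 43, 2013.
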